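# How Many Symbols Does Symbolic Probability Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Giang and Sandilya base a decision theory on symbolic probability (SP), in which partially ordered symbols, called supports, take the place of numbers. We determine how few supports this theory can use if it is to get easy choices right, assuming the usual order, associativity and absorption laws for the support sum. Given a probability on $n$ outcomes and an integer $2\le K\le n$, call a choice between two bets *clear* if one is at least $K$ times as likely to win as the other. Making every clear choice correctly takes $\exp\big((1+o(1))\frac{n}{2K}+O(\ln n)\big)$ distinct supports in the worst case, where $o(1)$ vanishes as $K$ grows. The number is exponential in $n$ for every fixed $K$. In contrast, polynomially many partially ordered supports suffice to make no clear choice wrongly, if some may be left undecided. With $s$ supports, for $s$ between a fixed polynomial in $n$ and $e^{n/(9(K+1))}$, the rate of indecision that must be accepted in the worst case is $\Theta(1/(K\ln s))$.

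## 1 Introduction

In [8] Giang and Sandilya equipped the symbolic probability of Darwiche and Ginsberg [3] with a decision theory. An act is evaluated by a pair of supports, its *binary utility*, and two acts may be incomparable. The theory is meant for situations, such as medical diagnosis, in which precise numbers are hard to obtain. Yet its worked example, the Ellsberg urn, spends a separate symbol on every event.

Can this be improved? One would hope that a small vocabulary suffices when only rough accuracy is wanted. Suppose that a probability $P$ governs $n$ outcomes, and that we only ask the decision maker to prefer a bet on $A$ to a bet on $B$ when $P(A)\ge KP(B)$. The labels $\lfloor\log_2P(A)\rfloor$ achieve this with $O(n\log n)$ values. They are not supports, however, because the label of a disjoint union is not a function of the labels of its parts.

We show that the laws of the support sum make rough accuracy exponentially expensive. For the worst $P$, the logarithm of the number of supports needed is $(1+o(1))n/(2K)+O(\ln n)$ as $K$ grows. The lower bound applies to every calculus with these laws, and a completely ordered calculus attains it. If bets may also depend on an independent fair die with $2K^2+1$ faces, then for some $P$ all $2^n$ events need different supports.

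The same analysis supports a distinctive choice made in [8], namely giving up completeness. A decision maker who may abstain, but may not err, needs only polynomially many supports. We determine her worst-case rate of abstention up to a constant factor, over the range of vocabulary sizes given in the abstract.

Section 2 recalls SP and states the problem. Section 3 treats decision makers who settle all clear choices, and section 4 those who may abstain. Earlier work is discussed in section 5.

A word on notation. Capital letters $A,\dots,F$ denote events and $\alpha,\beta,\gamma$ denote supports. $\Phi$ is a support function, and we write $\ge$ for the order $\ge_\oplus$ of [8]. $P$ is a strictly positive numerical probability. Throughout, $K\ge2$ is an integer and $k=K+1$. Braces around singletons are omitted.

## 2 Symbolic probability and clear choices

A support function $\Phi:2^\Omega\to\mathcal S$ has $\Phi(\emptyset)=\bot$ and $\Phi(\Omega)=\top$. Supports of disjoint events are combined by a partial sum $\oplus$, and $\alpha\ge\beta$ means that $\alpha=\beta\oplus\gamma$ for some $\gamma$. Conditional supports satisfy $\Phi(A\cap B)=\Phi_A(B)\otimes\Phi(A)$ and axioms A5–A10 of [8].[^1]

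[^1]: We call an event accepted when its complement has support $\bot$, and we read A9 as saying that conditioning on $C$ preserves and reflects the order among subevents of $C$. Without such readings Spohn's calculus and numerical probability, respectively, would not be instances of SP. Theorem 1 uses no conditioning axiom.

As stated in [8, section 2], $\ge$ is a partial order and $\oplus$ is commutative, associative and *absorptive*: $\alpha\oplus\beta\oplus\gamma=\alpha$ implies $\alpha\oplus\beta=\alpha$. Associativity has its usual meaning for partial operations, so if one bracketing is defined then so is the other. We make these laws part of the definition of SP, since deriving them on finite domains is known to be delicate [10].

Our lower bounds use only three consequences of these laws.

**P1** $\Phi(A\cup B)$ is a function of $\Phi(A)$ and $\Phi(B)$ for disjoint $A,B$.

**P2** $\ge$ is a partial order, and $A\subseteq B$ implies $\Phi(A)\le\Phi(B)$.

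**P3** Let $E$ be disjoint from $A,B,C$, and let $\Phi(A)\le\Phi(B)\le\Phi(C)$. If $\Phi(E\cup A)=\Phi(E\cup C)$, then $\Phi(E\cup B)=\Phi(E\cup A)$.

To obtain P3, write $\Phi(B)=\Phi(A)\oplus\beta$ and $\Phi(C)=\Phi(B)\oplus\gamma$, and apply absorption with $\alpha=\Phi(E\cup A)$. P3 is weaker than Savage's independence axiom. It holds whenever $\Phi$ is injective, and hence in the Ellsberg model of [8].

In [8] a world consists of the values of two independent variables, the *horse* and the *roulette*. Let $H$ be the set of the $n$ outcomes of the horse. The *vocabulary* $|\Phi|$ is the number of distinct supports of horse events. We do not count auxiliary roulette events or conditional supports. Conditional supports among horse events number at most $|\Phi|^2$.

The *bet on $A$* pays the best prize on $A$ and the neutral prize otherwise. Its binary utility is $\langle\Phi(A),\bot\rangle$. By postulate D5 of [8], it is weakly preferred to the bet on $B$ exactly when $\Phi(A)\ge\Phi(B)$.

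Given $P$, a pair $(A,B)$ with $A\neq\emptyset$ is *$K$-clear* if $P(A)\ge KP(B)$. On such a pair there are three possibilities:

- $\Phi$ *resolves* the pair if $\Phi(A)>\Phi(B)$;
- $\Phi$ *errs* if $\Phi(B)\ge\Phi(A)$;
- $\Phi$ *abstains* if the two supports are incomparable.

We call $\Phi$ *$K$-decisive* if it resolves every $K$-clear pair of horse events, and *$K$-safe* if it errs on none. For completely ordered supports the two notions coincide.

Rare events cannot be ignored here, because the theory also prescribes choices after observations. If $A$ and $B$ are disjoint and $A\cup B$ is observed, a $K$-clear pair becomes a choice between a chance of at least $K/k$ and a chance of at most $1/k$.

We end the section with the SP structures used in our constructions. Let $\mathbb L$ be the set of monomials $ct^h$ with real $c>0$ and integer $h$. Think of $t$ as infinitely large. Monomials are multiplied as usual, their sum is the leading term of the usual sum, and they are ordered by degree and then by coefficient. For $d\in\{1,2\}$, give $\mathbb L^d$ the coordinatewise operations and adjoin a zero $\bot$. The order defined by $\oplus$ is then the coordinatewise order: in a coordinate where $\alpha$ and $\beta$ agree, take $\gamma$ of lower degree.

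Let $\mathcal S$ consist of the elements at most $\top=1$, a sum being defined when it stays in $\mathcal S$. Any *mass function* $m:H\to\mathbb L^d$ gives

$$m(A)=\bigoplus_{\omega\in A}m(\omega),\qquad \Phi_C(A)=m(A\cap C)/m(C),\qquad\Phi=\Phi_H. \tag{1}$$

The laws of $\oplus$ are immediate. Multiplication is a commutative group operation that distributes over $\oplus$, so the conditioning axioms follow by the same calculations as for numbers. Multiplying masses adjoins any independent roulette, and such a roulette can realize any given sum by disjoint events. Distributivity also shows that the binary utility of [8, eq. 8] satisfies D1–D5 there. Finally, division by $m(H)$ is an order isomorphism, so we may count and compare masses instead of supports.

## 3 Decision making without abstention

A small vocabulary must give equal supports to events that differ only slightly. By P3, some small event then becomes negligible beside a larger one. We shall see that negligibility spreads, until it reaches events that are clearly more likely than the larger one.

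Say that $E$ *absorbs* $F$ if they are disjoint and $\Phi(E\cup F)=\Phi(E)$.

**Lemma 1** *Assume P1–P3.*

1. *If $E$ absorbs $F$, then $\Phi(F)\le\Phi(E)$, and $E$ absorbs every $B$ disjoint from $E$ with $\Phi(B)\le\Phi(F)$.*
2. *If $E$ absorbs two disjoint events, it absorbs their union.*
3. *Let $E$ be disjoint from $A$ and $C$, and let $z\notin E\cup A$. If $\Phi(A\cup z)\le\Phi(C)$ and $\Phi(E\cup A)=\Phi(E\cup C)$, then $E\cup A$ absorbs $z$.*

**Proof:** The inequality in (1) follows from P2. The rest of (1) is P3 for the triple $\emptyset,B,F$. For (2), if $E$ absorbs disjoint $F$ and $F'$, then P1 gives $\Phi((E\cup F)\cup F')=\Phi(E\cup F')=\Phi(E)$. Part (3) is P3 for the triple $A,A\cup z,C$. ∎

**Theorem 1** *Let $L\ge1$ be an integer, put $n_L=(L+1)k(2\ln k+1)$, and suppose $n\ge n_L$. There are a probability on $H$ and a list of at most $n_L$ $K$-clear pairs of disjoint events such that every $\Phi$ satisfying P1–P3 and resolving the listed pairs has $|\Phi|\ge k^L$.*

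**Proof:** We give unnormalized weights. Put

$$\rho=1+1/K,\qquad Q=K^2+1,\qquad M=\lceil\ln(KQ^L)/\ln\rho\rceil .$$

The *ladder* consists of outcomes $z_0,\dots,z_M$, where $z_0$ has weight $1$ and $z_{j+1}$ has weight $\rho^j/K$. Then $Z_j=\{z_0,\dots,z_j\}$ has weight $\rho^j$.

The *counter* $D$ is the union of $L$ further disjoint sets $D_1,\dots,D_L$, where $D_i$ has $K$ outcomes of weight $KQ^{i-1}$ each. Then $Y_i=z_0\cup D_1\cup\dots\cup D_i$ has weight $Q^i$ for $0\le i\le L$.

The following pairs are disjoint and $K$-clear:

$$(Z_j,z_{j+1})\ \text{ for }0\le j<M;\qquad(\omega,Y_{i-1})\ \text{ for }\omega\in D_i;\qquad(Z_M,D). \tag{2}$$

We have used $M+KL+1$ outcomes and equally many pairs. Since $\ln\rho\ge1/k$ and $KQ^L\le k^{2L+1}$, this number is at most $k(2L+1)\ln k+KL+2\le n_L$. Any remaining outcomes get arbitrary positive weights. Let $\Phi$ resolve the pairs in (2).

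*No subset of the counter absorbs $z_0$.* Suppose $E\subseteq D$ does. If $E$ absorbs $Z_j$ with $j<M$, then it absorbs $z_{j+1}$ by Lemma 1(1), and hence $Z_{j+1}$ by Lemma 1(2). By induction $E$ absorbs $Z_M$. This gives $\Phi(Z_M)\le\Phi(E)\le\Phi(D)$, contrary to the resolution of the last pair in (2).

*The counter has $k^L$ subsets with distinct supports.* Order each $D_i$. For $x\in\{0,\dots,K\}^L$, let $E_x$ consist of the first $x_i$ outcomes of $D_i$, for all $i$. Suppose $\Phi(E_x)=\Phi(E_y)$ with $x\ne y$. Let $i$ be the largest index at which they differ, say $x_i<y_i$. Put

$$E=E_x\cap(D_i\cup\dots\cup D_L),\qquad A=E_x\setminus E,\qquad C=E_y\setminus E .$$

Then $E\cup A=E_x$, $E\cup C=E_y$, and $C$ contains some $\omega\in D_i$. Hence

$$\Phi(A\cup z_0)\le\Phi(Y_{i-1})<\Phi(\omega)\le\Phi(C).$$

By Lemma 1(3), $E_x$ absorbs $z_0$, which is impossible. ∎

For example, $K=2$ and $L=10$ give $M=42$, so the construction uses 63 outcomes. At most 28 labels $\lfloor\log_2(\text{weight})\rfloor$, counting one for $\emptyset$, settle all clear pairs. Any SP structure that does so needs at least $3^{10}=59049$ supports.

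To match the lower bound, we cut the outcomes into blocks wherever no ladder connects them, and use integer weights inside each block. Rounding the true probabilities would cost about $e^{n/K}$ supports. We reach the square root of this number by flattening the probabilities, but only where they grow quickly.

**Theorem 2** *Let $K\ge9$, and put $r=K/\ln K$, $q=K-r$ and $\theta=\ln(12K)/\ln(3Kr)$. Every $P$ on $H$ has a $K$-decisive SP structure with completely ordered supports and*

$$|\Phi|\le1+2n^2e^{\theta n/q}.$$

**Proof:** Since $4\le r\le K$, we have $1/2\le\theta\le1$. Number the outcomes so that their probabilities satisfy $w_1\le\dots\le w_n$. Let $T_j=w_1+\dots+w_j$ and $T_0=0$. Start a new block at each $j$ with $T_{j-1}<qw_j$.

Consider a block $J$ with first index $\ell$. Every other $j\in J$ has $T_j/T_{j-1}\le1+1/q$. Call such a $j$ *steep* if $T_{j-1}<2qw_j$. A steep index satisfies $T_j\le3Kw_j$. Set $f_\ell=1$ and

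$$f_j=\begin{cases}f_{j-1}\,(T_{j-1}/T_j)^{1-\theta}&\text{if $j$ is steep,}\\ f_{j-1}&\text{otherwise.}\end{cases}$$

The flattened weights are $v_j=f_jw_j$, extended additively to subsets of $J$. We claim that for nonempty $A,B\subseteq J$,

$$P(A)\ge rP(B)\quad\text{implies}\quad v(A)\ge2v(B). \tag{3}$$

Put $x=P(A)$ and $a=\max A$. As $f$ is nonincreasing, $v(A)\ge f_ax$. For $b\in B$ let $y_b=\sum_{i\in B,\,i\le b}w_i$, so that $y_b\le\min(T_b,x)$. Then

$$f_b\le f_a\,(3Kx/y_b)^{1-\theta}.$$

Indeed, if no steep $i$ satisfies $b<i\le a$, then $f_b\le f_a$. Otherwise take the last such $i$. Telescoping gives $f_b/f_a\le(T_i/T_b)^{1-\theta}$, and $T_i\le3Kw_a\le3Kx$.

Since $y^{\theta-1}$ is nonincreasing,

$$\sum_{b\in B}w_by_b^{\theta-1}\le\int_0^{P(B)}y^{\theta-1}\,dy\le2(x/r)^\theta .$$

Therefore $v(B)\le2f_ax\cdot3K/(3Kr)^\theta=f_ax/2$, which proves (3).

Next we bound the spread of $v$ on $J$. At a steep index, $f_jT_j$ grows by the factor $(T_j/T_{j-1})^\theta$. At any other index it grows by a factor of at most $1+1/(2q)$. Both factors lie in $[1,e^{\theta/q}]$. Moreover $f_jT_j/n\le v_j\le f_jT_j$. Writing $v_*$ for the least $v_j$ in $J$, we get $v_j/v_*\le ne^{\theta n/q}$.

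For $j$ in the $h$-th block, put $c_j=\lceil v_j/v_*\rceil$ and $m(j)=c_jt^h$. Define $\Phi$ by (1). Note that

$$v_j/v_*\le c_j<2v_j/v_*. \tag{4}$$

A nonempty event has mass $ct^h$, where $c$ is a positive integer at most the sum of the $c_j$ in block $h$. So $|\Phi|\le1+\sum_jc_j\le1+2n^2e^{\theta n/q}$.

Finally, let $(A,B)$ be $K$-clear, and let $J$ be the last block that meets $A\cup B$, with first index $\ell$. If $B$ misses $J$, then $m(A)>m(B)$. Otherwise $T_{\ell-1}<qw_\ell\le qP(B)$, and

$$P(A\cap J)\ge KP(B)-T_{\ell-1}\ge rP(B\cap J).$$

So $m(A)$ and $m(B)$ have the same degree, and by (3) and (4) $m(A)$ has the larger coefficient. ∎

Let $s(n,K)$ be the least $s$ such that every $P$ on $n$ outcomes has a $K$-decisive SP structure with $|\Phi|\le s$.

**Corollary 1** *For each fixed $K\ge2$, $s(n,K)=2^{\Theta(n)}$. As $K\to\infty$, uniformly in $n\ge K$,*

$$\ln s(n,K)=(1+o(1))\,\frac{n}{2K}+O(\ln n).$$

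*The same holds if supports are required to be completely ordered.*

**Proof:** Theorem 1 with $L=\lfloor n/(k(2\ln k+1))\rfloor-1$ gives

$$\ln s(n,K)\ge\frac{n}{k\,(2+1/\ln k)}-2\ln k,$$

and this inequality is trivial when $L<1$. For the upper bounds, $P$ itself has at most $2^n$ values, and in Theorem 2 we have $\theta\to1/2$ and $q/K\to1$. ∎

So far the roulette has played no part. If the bets may depend on it, a die whose size is independent of $n$ removes all savings.

**Theorem 3** *Let $H=\{1,\dots,n\}$ with $P(i)$ proportional to $(2K)^i$, and let the roulette be an independent fair die with $2K^2+1$ faces. Suppose that $\Phi$ satisfies P1–P3, gives all faces the same support, and makes the die independent of the horse. If $\Phi$ resolves all $K$-clear pairs of subsets of $\Omega$, then $|\Phi|=2^n$.*

**Proof:** Give the world $(i,j)$, with horse outcome $i$ and face $j$, weight $(2K)^i$. If $\gamma$ is the support of a face, independence gives $\Phi(F\times j)=\Phi(F)\otimes\gamma$ for $F\subseteq H$. Put $D=H\times1$ and $z=(1,2)$, and let $R_i$ consist of the $2K^2$ worlds $(i,j)$ with $j\ne1$.

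No $E\subseteq D$ absorbs $z$. Otherwise, by Lemma 1, $E$ would absorb $R_1$, whose worlds all have the same support as $z$. The weight of $R_i$ is $K$ times that of a world in $R_{i+1}$, so $E$ would absorb every $R_i$ in turn. Then $\Phi(\Omega\setminus D)\le\Phi(E)\le\Phi(D)$, although $(\Omega\setminus D,D)$ is $K$-clear.

Now suppose that distinct horse events $F,F'$ have equal supports. Then so do $F\times1$ and $F'\times1$. Let $i$ be the largest outcome on which they differ, say $i\in F'$. Put

$$E=\{h\in F:h>i\}\times1,\qquad A=(F\times1)\setminus E,\qquad C=(F'\times1)\setminus E .$$

We have $\Phi(A\cup z)\le\Phi((i,1))\le\Phi(C)$. For $i=1$ the first inequality holds because $A=\emptyset$. For $i>1$ it holds because $A\cup z$ has weight at most $2K+\sum_{1\le h<i}(2K)^h\le(2K)^i/K$. By Lemma 1(3), $F\times1$ absorbs $z$, a contradiction. ∎

## 4 Decision making with abstention

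By Corollary 1, a safe structure with completely ordered supports may need an exponential vocabulary. With a partial order we can let two completely ordered structures check each other. On every clear pair at least one of them will be right, and on most pairs both will be.

To say what "most" means, let $\mu$ be any distribution on the $K$-clear pairs. It describes the choices that the decision maker will face.

**Theorem 4** *Let $s\ge(256\,n^2\ln(8n))^6$. For every $P$ and $\mu$ there is a $K$-safe SP structure with $|\Phi|\le s$ that abstains with $\mu$-probability at most*

$$\frac{24}{(K-1)\ln s}.$$

*Conversely, let $k\le s\le e^{n/(9k)}$. There are $P$ and $\mu$ such that every $\Phi$ with $|\Phi|\le s$ that satisfies P1–P3 errs or abstains with $\mu$-probability at least $1/(9k\ln s)$.*

We use the following consequence of the Sparre Andersen identity [6, section XII.7]. For the partial sums $W_j$ of independent, identically distributed real random variables,

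$$\sum_{j\ge1}\frac{\Pr(W_j\le0)}{j}=-\ln\Pr(W_j>0\text{ for all }j\ge1). \tag{5}$$

**Proof:** For the converse, take $L=\lfloor\ln s/\ln k\rfloor+1$. Then $k^L>s$. Also $L+1\le3\ln s/\ln k$ and $2\ln k+1\le3\ln k$, so $n_L\le9k\ln s\le n$. Let $\mu$ be uniform on the list of Theorem 1. At least one listed pair is unresolved, which gives the bound.

The structure in the first statement is chosen at random. Put $g=4\ln(8n)$ and $V=s^{1/6}$, so that $V\ge64n^2g$. Attach to the outcomes independent Poisson processes $N_\omega(\tau)$ of rates $w_\omega=P(\omega)$, and write $N_A=\sum_{\omega\in A}N_\omega$. Call the processes *regular* if, for every $\omega$,

$$N_\omega\!\left(\frac1{4nw_\omega}\right)=0\qquad\text{and}\qquad|N_\omega(\tau)-w_\omega\tau|\le\frac{w_\omega\tau}{4}+g\ \text{ for all }\tau\ge0. \tag{6}$$

For a given $\omega$, the first condition fails with probability at most $1/(4n)$. For the second, consider the martingales $\exp(\lambda N_\omega(\tau)-(e^\lambda-1)w_\omega\tau)$ with $\lambda=\pm1/4$. Since $e^\lambda-1\le\lambda+\lambda^2$, a violation makes one of them exceed $e^{g/4}=8n$. By the maximal inequality, each does so with probability at most $1/(8n)$. Hence the processes are regular with probability at least $1/2$.

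Independently, choose $U$ uniformly in $[0,1)$, and define *checkpoints* $\tau_h=V^{h+U}$ for $h\in\mathbb Z$. For $p\in\{0,1\}$ let

$$m_p(\omega)=N_\omega(\tau_h)\,t^{-h},$$

where $h$ is the least index of parity $p$ with $N_\omega(\tau_h)>0$. Define $\Phi$ by (1) from $m=(m_0,m_1)$. Because sums keep only leading terms, the displayed formula remains valid with any nonempty event in place of $\omega$.

Given a clear pair $(A,B)$, let $h_p$ be the least index of parity $p$ with $N_{A\cup B}(\tau_{h_p})>0$. Then

$$m_p(A)>m_p(B)\quad\text{iff}\quad N_A(\tau_{h_p})>N_B(\tau_{h_p}). \tag{7}$$

*Vocabulary.* Assume regularity. If $N_\omega(\tau_{h-2})=0$, then (6) gives $w_\omega\tau_{h-2}\le4g/3$, and therefore $N_\omega(\tau_h)\le\frac53gV^2+g\le2gV^2$. As in Theorem 2, the number of values of $m_p$ on nonempty events is at most the sum of the coefficients of the outcomes. This sum is at most $2ngV^2\le V^3/32$. So $|\Phi|\le1+V^6/1024\le s$.

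*Safety.* Assume regularity, and let $(A,B)$ be $K$-clear. Every $\omega\in A\cup B$ has $w_\omega\le P(A)$, so by (6) both $\tau_{h_0}$ and $\tau_{h_1}$ exceed $1/(4nP(A))$. The indices $h_0,h_1$ are consecutive. Thus the later checkpoint $\tau$ satisfies $P(A)\tau>V/(4n)\ge16ng$. Using (6) and $P(B)\le P(A)/2$,

$$N_A(\tau)-N_B(\tau)\ge\tfrac34P(A)\tau-\tfrac54P(B)\tau-2ng\ge\tfrac18P(A)\tau-2ng>0 .$$

By (7), one coordinate strictly favors $A$, so $\Phi$ does not err.

*Abstention.* We now work without conditioning on regularity. Fix a $K$-clear pair, and call a time $\tau$ *bad* if $N_{A\cup B}(\tau)>0$ and $N_A(\tau)\le N_B(\tau)$. By (7), the pair is resolved unless some checkpoint is bad. Averaging over $U$, the expected number of bad checkpoints is

$$\frac1{\ln V}\int_0^\infty\Pr(\tau\text{ is bad})\,\frac{d\tau}{\tau}. \tag{8}$$

Let $W_j$ be the value of $N_A-N_B$ after the $j$-th arrival in $A\cup B$. This is a random walk, independent of the arrival times. Its steps are $+1$ with probability $a=P(A\setminus B)/P(A\cup B)$, $-1$ with probability $b=P(B\setminus A)/P(A\cup B)$, and $0$ otherwise. For $j\ge1$,

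$$\int_0^\infty\Pr(N_{A\cup B}(\tau)=j)\,\frac{d\tau}{\tau}=\frac1j,$$

so the integral in (8) is the left side of (5).

By the gambler's ruin formula, the walk stays positive with probability

$$a\left(1-\frac ba\right)=\frac{P(A)-P(B)}{P(A\cup B)}\ge\frac{K-1}{K+1}.$$

Hence (8) is at most

$$\frac{1}{\ln V}\,\ln\frac{K+1}{K-1}\le\frac{12}{(K-1)\ln s}.$$

Conditioning on regularity at most doubles this bound. Averaging over $\mu$, some choice of regular processes and of $U$ has the stated rate of abstention. ∎

If errors are tolerated, a much simpler structure comes within a factor $O(\ln s)$ of this rate. Put $m(\omega)=t^{-i}$ when $\omega$ is the $i$-th outcome to have an arrival. This uses $n+1$ supports, and it fails on a given $K$-clear pair with probability $P(B)/P(A\cup B)\le1/K$. By Theorem 4, enlarging the vocabulary to $s\le e^{n/(9k)}$ can improve on this worst-case guarantee by at most a factor of order $\ln s$.

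## 5 Related works

The closest result we know is due to Giang and Shenoy [9]. They transform a probability into a Spohnian ranking that never reverses its order, and show that such a ranking can change level only where one outcome outweighs all lighter ones together. Their criterion permits ties between events of very different probabilities, and it concerns one fixed calculus. Theorem 1 ranges over all calculi that satisfy P1–P3. The blocks in Theorem 2 adapt their "leap indices" by adding a margin.

Darwiche and Goldszmidt [4] compare rankings with probabilities, through experiments and through an analysis of particular networks. Xiang, Beddoes and Poole [16] classify finite totally ordered probability algebras and exhibit their weaknesses in inference. Neither work determines the vocabulary needed for a prescribed accuracy. Weng [14] extends binary utility to semirings. Theorems 1 and 3 apply to those semirings whose partial order is the one defined by their sum.

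Several of our ingredients are borrowed. The ladder is a form of the sorites argument that Luce [11] used against transitive indifference. The counter is what turns it into an exponential bound. Leading-term arithmetic comes from lexicographic probability [1] and from Wilson's order-of-magnitude calculus [15], and products of such structures are standard [7]. The flattening in Theorem 2 is a local version of the cumulative weighting used in Choquet expected utility [13]. Estimating sums from first arrivals goes back at least to Cohen [2], and random offsets of a geometric grid are used by Pettie and Wang [12].

Reproducible floating-point summation [5] may seem to contradict Theorem 1, since it is compact, accurate and independent of the order of summation. However, its accumulator discards everything below a window of magnitudes. It can discard many small terms while registering a single term that is numerically smaller than their total. Its numerical order therefore violates P3.

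## 6 Conclusion

Under the laws of the support sum, replacing numbers by symbols does not give a compact theory of approximately correct choice. Settling every bet at odds of $K$ to $1$ takes about $e^{n/(2K)}$ supports in the worst case, and with a suitable die it takes one support for each event. Incomplete preference gives an exponential saving, at the price of a rate of abstention that falls only logarithmically with the vocabulary.

These are worst-case results, and the hard distributions have probabilities spread over an exponential range. The constructions assume that $P$ is known, so they bound the size of a representation and say nothing about the effort of eliciting it. We have not determined the best constant in Theorem 4, or the least polynomial vocabulary that allows safety.
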